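# An H-theorem for the estimation of Gibbsian fields

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We study an algorithm without step size for fitting a fully observed exponential Gibbs model with finitely many states, over a compact convex parameter set. Before each step of the Gibbs sampler, the parameter is re-estimated on the simulated pictures by pseudo-likelihood with a linear correction. A penalized entropy then increases, up to an explicit error. It follows that, at every temperature, polynomially many chains and steps yield a metastable solution of the likelihood equation: a parameter, and a law which nearly satisfies the moment condition and is nearly invariant under the sampler. This parameter nearly maximizes the likelihood if the sampler mixes rapidly there. If the sampler dissipates entropy at a uniform rate on the parameter set, the maximum is approached geometrically at half that rate, up to an error which vanishes as the number of chains grows. Finally, for a fixed number of parameters, a second algorithm approximates the maximum likelihood estimator in the Fisher metric in polynomial time, assuming only an inverse polynomial spectral gap at the estimator itself.

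RÉSUMÉ. — Nous démontrons un théorème H pour un algorithme qui alterne pseudo-vraisemblance et échantillonneur de Gibbs. Sans hypothèse de mélange, il fournit en temps polynomial une solution métastable de l'équation de vraisemblance. Nous donnons ensuite des conditions de mélange permettant d'approcher le maximum de vraisemblance lui-même.

## 1. INTRODUCTION

A picture on $N$ sites is often modelled by a law $\pi_\theta(x)\propto\exp(-\langle\theta,\alpha(x)\rangle)$, with $\theta\in\mathbb R^\nu$. The maximum likelihood estimator $\theta_*$ makes the mean of $\alpha$ equal to its observed value $\alpha_0$. Since the normalizing constant is out of reach, two methods are in common use. Besag's pseudo-likelihood [2] is easy to maximize, but gives a different estimator. The stochastic gradient algorithm of Younes [21], also known as persistent contrastive divergence [20], runs a Gibbs sampler $(X_n)$ and adds $(\alpha(X_n)-\alpha_0)/(nU)$ to the parameter at step $n$.

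Younes proved almost sure convergence for large $U$, and observed that his value of $U$ is unusable. With it, the parameter needs a number of steps exponential in $N$ to travel a fixed distance. The reason is that the parameter has to move slowly enough for the sampler to follow. Later analyses [22, 11, 1] keep this principle, and their bounds are polynomial only when the sampler mixes rapidly on a whole set of parameters. Some restriction is unavoidable, since computing the parameter from prescribed moments is intractable in general [5, 17].

Three questions remain. What can be obtained with no mixing assumption? When the sampler does mix, must estimation take more successive steps than simulation? And is it enough that the fitted field alone can be simulated?

We approach them by making the parameter the fast variable. At each step it is chosen so that the next simulated picture has the statistic $\alpha_0$ on average, as far as the compact parameter set allows. This is a pseudo-likelihood problem. The mean energy being held fixed, what the sampler dissipates appears as an increase of entropy, and the entropy is bounded. Parts 2 and 3 present the algorithm and the basic estimates. The observed picture is arbitrary, and need not be drawn from the model.

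In part 4 no mixing is assumed. With polynomially many chains and steps, the algorithm finds a parameter and simulated pictures with the following property: if the parameter is frozen and the sampler goes on running, the mean of $\alpha$ stays near $\alpha_0$ for any prescribed polynomial time. A stopping test of the kind suggested in [21, part 6] can therefore be passed in polynomial time for every model. Such a parameter need not be close to $\theta_*$. It nearly maximizes the likelihood if the sampler mixes rapidly at that one parameter. For finite range models on a lattice, it nearly maximizes the log-likelihood per site at every temperature.

In part 5 we assume that the sampler dissipates entropy at rate $\kappa$ on the whole parameter set. With enough parallel chains, accuracy $\epsilon$ is then reached in $O(\kappa^{-1}\log(N/\epsilon))$ steps. This is the order of the usual bound for simulating one picture at a known parameter, and no condition number enters. In part 6 we answer the third question positively for fixed $\nu$, by a second algorithm resting on the same entropy balance. Part 7 couples the estimation with annealing.

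Several ingredients have predecessors. The closest work is that of Lempereur et al. [15], who drive a diffusion by the score matching estimator of its own law in order to control its moments. They prove convergence for a regularized equation with infinitely many particles, and conjecture a rate. Dynamics with constrained or conserved moments are also studied in [12] and [7]. Fast parameter updates have been explored, mainly numerically, in [4] and [10].

The duality argument of part 5 is the entropy sandwich of mean field Langevin dynamics [18, 9], whose particle approximation is treated in [8] for smooth penalties. Charging feedback for the information it uses comes from thermodynamics [19]. For a fixed parameter, nearly invariant laws are the subject of [16], and the free energy method on lattices is due to Holley [13]. Our contributions are the discrete step, the estimates for finitely many chains which require neither a smooth penalty nor mixing, and the guarantees for estimation described above.

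## 2. PRESENTATION OF THE ALGORITHM

### 2.1. The model

Let $D$ be a set of $N$ sites, $E$ a set of $L\ge2$ values, and $\Omega=E^D$. The restrictions of $x\in\Omega$ to $B\subset D$ and to its complement are written $x_B$ and $\bar x_B$. Let $\alpha:\Omega\to\mathbb R^\nu$ be the sufficient statistic and $x_0$ the observed picture. Put $\alpha_0=\alpha(x_0)$, $v=\alpha-\alpha_0$ and

$$\pi_u(x)=\exp[-\langle u,v(x)\rangle-F(u)],\qquad F(u)=\log\sum_y e^{-\langle u,v(y)\rangle}.$$

Thus $F(u)=-\log\pi_u(x_0)$. The conditional law at site $s$ is $\pi_u^s(\cdot\mid\bar x_s)$.

The parameter ranges over a compact convex set $\Theta$, which contains $0$ and lies in the Euclidean ball of centre $0$ and radius $R$. Let $\theta_*$ minimize $F$ on $\Theta$, and write $F_*=F(\theta_*)$, $\pi_*=\pi_{\theta_*}$. Then $F_*\le F(0)=N\log L$.

We fix $\mu>0$ and $\beta\ge1$ such that, whenever $x$ and $y$ differ at one site and $u,u'\in\Theta$,

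$$\|\alpha(x)-\alpha(y)\|\le\mu,\qquad |\langle u-u',\alpha(x)-\alpha(y)\rangle|\le\beta .$$

The choice $\beta=1+2R\mu$ is always possible. We put $\varphi_0=\max\|v\|\le N\mu$.

The mean of $f$ under a law $q$ is written $qf$. Entropy is denoted by $S$, relative entropy by $\mathcal K$, and $\|q-q'\|$ means $\max_A|q(A)-q'(A)|$. For every $q$ and $u$,

$$\mathcal K(q\mid\pi_u)=F(u)+\langle u,qv\rangle-S(q),\tag{1}$$

$$\mathcal K(q\mid\pi_u)=\mathcal K(q\mid\pi_*)+F(u)-F_*+\langle u-\theta_*,qv\rangle.\tag{2}$$

### 2.2. The Gibbs sampler

Call $B\subset D$ *free* if, for each fixed $\bar x_B$, $\alpha$ is a sum of functions of the single variables $x_s$, $s\in B$. The conditional law of $x_B$ is then the product of the $\pi^s_u(\cdot\mid\bar x_s)$, and these factors depend only on $\bar x_B$.

A *scan* is a random free set $B$ which contains each site with the same probability $p>0$ and has the following property. There is a partition $D_1,\dots,D_k$ of $D$ such that, for every $i$ and all numbers $a_s\ge-1$,

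$$\mathbb E\prod_{s\in B\cap D_i}(1+a_s)\le\exp\Big(p\sum_{s\in D_i}a_s\Big).\tag{3}$$

We use two examples.

- *Single site scan.* $B$ is one uniformly chosen site, so that $p=1/N$ and $k=1$. This applies to every model.
- *Sparse scan.* Suppose that $\alpha$ is a sum of clique functions on a graph of degree at most $d_0$. Give each site private fictitious neighbours, so that it has exactly $d_0$. Mark all sites independently with probability $1/(d_0+1)$, and let $B$ be the set of marked sites of $D$ with no marked neighbour. Then $p\ge1/(e(d_0+1))$. Split $D$ into $k=d_0^2+1$ classes within which distances are at least 3. Inside a class the events $\{s\in B\}$ are independent, which gives (3).

Let $P_{u,B}$ renew $x_B$ according to $\pi_u(\cdot\mid\bar x_B)$, and let $P_u=\mathbb EP_{u,B}$. For a positive law $\pi$, let $\sigma_B(q\mid\pi)$ be the $q$-mean of the relative entropy of $q(\cdot\mid\bar x_B)$ with respect to $\pi(\cdot\mid\bar x_B)$. By the chain rule it is nondecreasing in $B$, it equals $\mathcal K(q\mid\pi)$ for $B=D$, and

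$$\sigma_B(q\mid\pi_u)=\mathcal K(q\mid qP_{u,B})=\mathcal K(q\mid\pi_u)-\mathcal K(qP_{u,B}\mid\pi_u).\tag{4}$$

The *dissipation* is $\sigma(q,u)=\mathbb E\sigma_B(q\mid\pi_u)$. It is convex in $q$. The convexity of $\mathcal K$ and Pinsker's inequality give

$$\mathcal K(qP_u\mid\pi_u)\le\mathcal K(q\mid\pi_u)-\sigma(q,u),\qquad\|qP_u^t-q\|\le t\sqrt{\sigma(q,u)/2}.\tag{5}$$

Let $\kappa(u)\le1$ be the largest constant such that $\sigma(q,u)\ge\kappa(u)\mathcal K(q\mid\pi_u)$ for all $q$. This is the usual entropy factorization constant of the sampler. By Lemma 3.2 below, $\kappa(u)\ge pe^{-N\beta}$ on $\Theta$.

### 2.3. The equation and its metastable solutions

For $u\in\Theta$ and $w\in\mathbb R^\nu$, put

$$h(w)=\max_{u'\in\Theta}\langle u',w\rangle,\qquad g(u,w)=h(w)-\langle u,w\rangle\ge0 .$$

Both are convex and positively homogeneous in $w$. Since $\nabla F(u)=-\pi_uv$, the likelihood equation on $\Theta$ is $g(u,\pi_uv)=0$. At an interior point it reads $\pi_u\alpha=\alpha_0$.

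We define the *defect* of a pair $(u,q)$ as

$$\mathcal D(u,q)=\sigma(q,u)+g(u,qv).$$

It vanishes exactly when $u$ maximizes the likelihood and $q=\pi_u$. A pair with small defect is called a *metastable solution*: by (5), the sampler started from $q$ stays close to $q$ for a long time. From (2),

$$F(u)-F_*\le\mathcal K(q\mid\pi_u)+g(u,qv)\le\mathcal D(u,q)/\kappa(u).\tag{6}$$

### 2.4. The estimation algorithm

Consider the log pseudo-likelihood of a picture $x$, with a linear correction:

$$\ell(u,x)=p\sum_{s\in D}\log\pi_u^s(x_s\mid\bar x_s)+\langle u,v(x)\rangle .\tag{7}$$

It is concave in $u$. Because the scan is free, its gradient is $P_uv(x)$, the expected value of $v$ after one step. A maximizer $u$ on $\Theta$ therefore satisfies $g(u,P_uv(x))=0$.

We only need this maximizer to finite precision. For $\delta>0$, round a point of $\Theta$ to the grid $(\delta/\sqrt\nu)\mathbb Z^\nu$ and project the result back on $\Theta$. The point moves by at most $\delta$, and the set $\Theta_\delta$ of possible results has at most $(3+2R\sqrt\nu/\delta)^\nu$ elements.

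Take $\delta=1/(4N\beta\mu)$. By a fixed deterministic rule, find $u\in\Theta$ with $g(u,P_uv(x))\le1/2$, and let $\vartheta(x)\in\Theta_\delta$ be its rounding. Rounding moves each $\pi_u^s$ by at most $\mu\delta$ in total variation. It therefore increases $g(u,P_uv(x))$ by at most $N\beta\mu\delta+\varphi_0\delta\le1/2$. Hence

$$g\big(\vartheta(x),P_{\vartheta(x)}v(x)\big)\le1,\qquad\log|\Theta_\delta|\le b:=\nu\log(3+8N\beta R\mu\sqrt\nu).\tag{8}$$

Note that $b\ge1$. With independent scans $B_0,B_1,\dots$, the algorithm is

$$X_0=x_0,\qquad\theta_n=\vartheta(X_n),\qquad X_{n+1}\sim P_{\theta_n,B_n}(X_n,\cdot).\tag{9}$$

Up to the tolerance, $\theta_0$ is Besag's estimator.

Each step has polynomial cost. The second derivative of $\ell$ along a chord of $\Theta$ is at most $N\beta^2$ in absolute value. The Frank–Wolfe method therefore finds a suitable $u$ with $O(N\beta^2)$ gradient evaluations and linear maximizations on $\Theta$ [14, Theorem 2].

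### 2.5. Several chains

The algorithm *with $M$ chains* is (9) applied to $M$ disjoint copies of the field. The statistic is $\sum_j\alpha(x^j)$, the observed picture is $(x_0,\dots,x_0)$, and the copies have independent scans.

This is again a model of the kind above. It has $MN$ sites, $F$ is replaced by $MF$, and $\mu,\beta,p,k$ are unchanged. For $M$ chains we accordingly write $b=\nu\log(3+8MN\beta R\mu\sqrt\nu)$.

## 3. PRELIMINARY RESULTS

### 3.1. Two elementary inequalities

Let $\Pi$ be a law, and let $(\Phi_u)_{u\in\Theta_\delta}$ be functions with $\Pi e^{\Phi_u}\le1$. Then $\Pi\exp(\max_u\Phi_u)\le e^b$. The variational formula for relative entropy gives, for every law $q$,

$$q\big(\max_u\Phi_u\big)\le b+\mathcal K(q\mid\Pi).\tag{10}$$

Next let $u,u'\in\Theta$, $\pi=\pi^s_u(\cdot\mid\bar x_s)$ and $l=\log[\pi/\pi^s_{u'}(\cdot\mid\bar x_s)]$. The oscillation of $l$ is at most $\beta$ and $\pi e^{-l}=1$, so $|l|\le\beta$. It follows that $|1-e^{-l/2}|\ge|l|/(2+\beta)\ge|l|/(3\beta)$. Therefore

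$$\pi e^{-l/2}=1-\tfrac12\pi\big[(1-e^{-l/2})^2\big]\le\exp\Big(-\frac{\pi(l^2)}{18\beta^2}\Big),\qquad\pi(l^2)\le9\beta^2\,\pi l,\tag{11}$$

where the second inequality follows from the first by Jensen's inequality.

**3.2. LEMMA.** — *Let $\pi$ be a positive law on $E^D$, and let $X$ have law $q$.*

*(i) Suppose that $\pi$ is a product of laws $\pi^j$ on the parts $\Lambda_j$ of a partition of $D$. Let $q^j$ be the law of $X_{\Lambda_j}$ given the preceding parts. Then*

$$\mathcal K(q\mid\pi)=\sum_j\mathbb E\mathcal K(q^j\mid\pi^j),\qquad\sigma_B(q\mid\pi)\ge\sum_j\mathbb E\sigma_{B\cap\Lambda_j}(q^j\mid\pi^j).$$

*(ii) If a random set $B$ contains each site with probability $p$, then*

$$\mathbb E\sigma_B(q\mid\pi)\ge p\,\frac{\min\pi}{\max\pi}\,\mathcal K(q\mid\pi).$$

*Proof.* — Both facts are classical. In (i) the equality is the chain rule. In the inequality, the terms involving $\log\pi$ agree on both sides. Moreover, as conditioning reduces entropy,

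$$S(X_B\mid\bar X_B)\le\sum_jS\big(X_{B\cap\Lambda_j}\mid X_{\Lambda_j\setminus B},X_{\Lambda_1},\dots,X_{\Lambda_{j-1}}\big).$$

For uniform $\pi$, (ii) is Shearer's inequality $\mathbb ES(\bar X_B)\ge(1-p)S(X)$. In general we use the Holley–Stroock comparison. With $f=q/\pi$,

$$\sigma_B(q\mid\pi)=\inf_c\pi[f\log(f/c)-f+c],$$

where $c$ runs over positive functions of $\bar x_B$. The bracket is nonnegative, and the infimum is homogeneous in $f$. Comparing $\pi$ with the uniform law, for $B$ and for $D$, gives (ii). ∎

### 3.3. The entropy balance

Consider (9) with one chain. Let $q_n$ be the conditional law of $X_n$ given $\theta_n$. Put $w_0=v(X_0)$ and

$$w_{n+1}=P_{\theta_n}v(X_n),\qquad\xi_n=v(X_n)-w_n .$$

Thus $\xi_n$ is centred given $X_{n-1}$. We use the deterministic quantities

$$\sigma_n=\mathbb E\sigma(q_n,\theta_n),\qquad K_n=\mathbb E\mathcal K(q_n\mid\pi_{\theta_n}),\qquad r_n=\mathbb EF(\theta_n)-F_*,$$

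$$\gamma_n=\mathbb Eg(\theta_n,w_n),\qquad e_n=\mathbb E\langle\theta_n,\xi_n\rangle,\qquad I_n=S(X_n)-S(X_n\mid\theta_{n-1},B_{n-1}),$$

with $I_0=\sigma_{-1}=0$. All of them except $e_n$ are nonnegative. Our Lyapunov function is

$$\Delta_n=F_*-S(X_n)+I_n+\mathbb Eh(w_n)=\mathcal K(\operatorname{law}X_n\mid\pi_*)+I_n+\mathbb Eg(\theta_*,w_n).\tag{12}$$

The second expression follows from (1) and $\mathbb Ev(X_n)=\mathbb Ew_n$. In particular $\Delta_n\ge0$, and $\Delta_0=F_*\le N\log L$.

**3.3.1. LEMMA.** — *For all $n\ge0$,*

$$\Delta_{n+1}\le\Delta_n-\sigma_n-I_n-\gamma_n+e_n+2b,\tag{13}$$

$$r_n+\Delta_n\le K_n+I_n+\gamma_n-e_n.\tag{14}$$

3.3.2. *Proof.* — Given $(\theta_n,B_n)$, the law of $X_{n+1}$ is $q_nP_{\theta_n,B_n}$. By (1) and (4),

$$S(X_{n+1}\mid\theta_n,B_n)=S(X_n\mid\theta_n)+\sigma_n+\mathbb E\langle\theta_n,w_{n+1}\rangle-\mathbb E\langle\theta_n,v(X_n)\rangle .$$

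By (8), $S(X_n\mid\theta_n)\ge S(X_n)-b$ and $\langle\theta_n,w_{n+1}\rangle\ge h(w_{n+1})-1$. From the definitions,

$$\mathbb E\langle\theta_n,v(X_n)\rangle=\mathbb Eh(w_n)-\gamma_n+e_n .\tag{15}$$

Substituting in $\Delta_{n+1}=F_*-S(X_{n+1}\mid\theta_n,B_n)+\mathbb Eh(w_{n+1})$ gives (13). Also, by (1),

$$K_n=\mathbb EF(\theta_n)+\mathbb E\langle\theta_n,v(X_n)\rangle-S(X_n\mid\theta_n).$$

Together with (15) and $S(X_n\mid\theta_n)\le S(X_n)$, this gives (14). ∎

### 3.4. The noise

The term $e_n$ need not vanish, because $\theta_n$ reacts to $\xi_n$. We have no modulus of continuity for $\vartheta$, since (7) may be degenerate. We use instead the fact that $\theta_n$ takes few values.

**3.4.1. LEMMA.** — *For all $n\ge0$ and $0<a\le1$,*

$$\mathbb Eh(\xi_n)\le2\beta\sqrt{kbpN}+3\beta kb,\tag{16}$$

$$e_n\le a(K_n+I_n+\sigma_{n-1})+76k\beta^2b/a.\tag{17}$$

3.4.2. *Proof.* — The case $n=0$ is trivial. For $n\ge1$, write $X,\theta,B$ for $X_{n-1},\theta_{n-1},B_{n-1}$, and $X'$ for $X_n$. For $u\in\Theta_\delta$, put

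$$l_s^u=\log\frac{\pi^s_\theta(\cdot\mid\bar X_s)}{\pi_u^s(\cdot\mid\bar X_s)},\qquad Z_s^u=\mathbf 1_{s\in B}\big[l_s^u(X'_s)-l_s^u(X_s)\big].$$

Then $|Z_s^u|\le\beta$. As $B$ is free, $\sum_sZ_s^u=\langle u-\theta,v(X')-v(X)\rangle$. Hence

$$\sum_s\big(Z_s^u-\mathbb E[Z_s^u\mid X]\big)=\langle u-\theta,\xi_n\rangle .$$

*First step.* Let $0<\lambda\le1/(2\beta)$, and recall that $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Given $(X,B)$, the $Z^u_s$ are independent. For $s\in B$, the mean of $\lambda Z_s^u$ is a number $a_s\ge-1/2$ which depends on $X$ but not on $B$. By (3), for each class $D_i$,

$$\mathbb E\Big[\exp\sum_{s\in D_i}\Big(\lambda Z_s^u-\lambda\mathbb E[Z_s^u\mid X]-\lambda^2(Z_s^u)^2\Big)\,\Big|\,X\Big]\le1 .$$

Apply (10) with $q=\Pi$ and sum over the classes. Since $\mathbb E\langle\theta,\xi_n\rangle=0$, every random element $U$ of $\Theta_\delta$ satisfies

$$\mathbb E\langle U,\xi_n\rangle\le\lambda\,\mathbb E\sum_s(Z_s^U)^2+kb/\lambda .\tag{18}$$

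The expectation on the right is at most $\beta^2pN$. Take for $U$ the rounding of a maximizer of $\langle\cdot,\xi_n\rangle$ on $\Theta$. As $\|\xi_n\|\le N\mu$, we have $h(\xi_n)\le\langle U,\xi_n\rangle+1$. The choice $\lambda=\beta^{-1}\min(1/2,\sqrt{kb/(pN)})$ now gives (16).

*Second step.* Take $U=\theta_n$, and let $V=\mathbb E\sum_s(Z^U_s)^2$. Condition on $(\theta,B,\bar X_B)$. This determines the functions $l_s^u$ for $s\in B$, the product law $\Pi=\bigotimes_{s\in B}\pi_\theta^s$, and the numbers

$$J^u=\sum_{s\in B}\pi_\theta^s\big[(l_s^u)^2\big].$$

The conditional law of $X'_B$ is $\Pi$. That of $X_B$ has mean relative entropy $\sigma_{n-1}$ with respect to $\Pi$.

Since $e^y\le1+2y$ on $[0,1]$, inequality (10) applies to the functions $\beta^{-2}\big(\sum_{s\in B}(l_s^u)^2-2J^u\big)$. We use it for $X_B$ and for $X'_B$, together with $(y-z)^2\le2y^2+2z^2$, and obtain

$$V\le8\,\mathbb EJ^U+\beta^2(2\sigma_{n-1}+4b).$$

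By (11), inequality (10) also applies to the functions $J^u/(18\beta^2)-\frac12\sum_{s\in B}l_s^u$. With $Y=\sum_{s\in B}l_s^U(X_s')$, it gives

$$\mathbb EJ^U\le9\beta^2(\mathbb EY+2b).$$

*End of the proof.* Let $m$ be the law of $X'$ given $(\theta,B)$. Its conditional law on $B$ is $\Pi$, so

$$Y=\log\frac{m(X')}{\pi_U(X')}+\log\frac{\pi_U(\bar X'_B)}{m(\bar X'_B)} .$$

The first term has expectation $K_n+S(X_n\mid\theta_n)-S(X_n\mid\theta,B)$, which is at most $K_n+I_n$. By (10), the second has expectation at most $b$. Collecting these bounds,

$$V\le72\beta^2(K_n+I_n+\sigma_{n-1}+4b).$$

Taking $\lambda=a/(72\beta^2)$ in (18) gives (17). ∎

## 4. CONVERGENCE WITHOUT MIXING ASSUMPTION

**4.1. THEOREM (H-theorem).** — *For every model and scan as in part 2, the algorithm (9) satisfies $\Delta_n\ge0$, $\Delta_0\le N\log L$ and*

$$\Delta_{n+1}\le\Delta_n-\mathbb E\big[\sigma(q_n,\theta_n)+g(\theta_n,v(X_n))\big]+2\beta\sqrt{kbpN}+5\beta kb .$$

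4.2. *Proof.* — By (15) and the subadditivity of $h$,

$$e_n-\gamma_n\le\mathbb Eh(\xi_n)-\mathbb Eg(\theta_n,v(X_n)).$$

Insert this and (16) in (13). ∎

The error grows essentially as the square root of the number of sites, while $\Delta_0$ grows at most linearly. Replication therefore makes the error per copy small.

**4.3. THEOREM.** — *Run the algorithm with $M$ chains. Let $\tau$ be uniform on $\{0,\dots,n-1\}$ and independent of the run. Put $\hat\theta=\theta_\tau$, and let $\hat q$ be the law, given $\hat\theta$, of a picture chosen uniformly among $X^1_\tau,\dots,X_\tau^M$. Set*

$$\eta=2\beta\sqrt{\frac{kbpN}M}+\frac{5\beta kb}M,\qquad\omega=\frac{N\log L}n+\eta .$$

*(i) We have $\mathbb E\mathcal D(\hat\theta,\hat q)\le\omega$. In particular,*

$$\mathbb E\big[\kappa(\hat\theta)\,(F(\hat\theta)-F_*)\big]\le\omega .$$

*(ii) Suppose that $\Theta$ is the ball of radius $R$. Freeze the parameter at $\hat\theta$, and obtain $Y_t^j$ from $X_\tau^j$ by $t$ steps of $P_{\hat\theta}$, independently for each $j$. Then*

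$$\mathbb E\Big\|\frac1M\sum_j\alpha(Y^j_t)-\alpha_0\Big\|\le\frac{N\log L+n\eta}R+\varphi_0t\sqrt{2\omega}+\frac{3\varphi_0}{\sqrt M}.$$

4.4. *Proof.* — Let $q^j$ be the law of $X^j_\tau$ given $(\tau,\hat\theta,X_\tau^1,\dots,X_\tau^{j-1})$, and let $\bar v=M^{-1}\sum_jv(X^j_\tau)$. For the replicated field, the error in Theorem 4.1 is $M\eta$, and $\Delta_0\le MN\log L$. Sum that theorem over $n$ steps, divide by $nM$, and use Lemma 3.2 (i). This gives

$$\frac1M\sum_j\mathbb E\sigma(q^j,\hat\theta)+\mathbb Eg(\hat\theta,\bar v)\le\omega .\tag{19}$$

Now $\hat q=\mathbb E[M^{-1}\sum_jq^j\mid\hat\theta]$ and $\hat qv=\mathbb E[\bar v\mid\hat\theta]$. Convexity and (6) prove (i).

In case (ii), $h=R\|\cdot\|$. For the replicated field, Theorem 4.1 gives $\Delta_i\le\Delta_0+iM\eta$. By (12) this implies $\mathbb Eh(w_i)\le M(N\log L+i\eta)$. By (16), $\mathbb Eh(\xi_i)\le M\eta$. Hence

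$$R\,\mathbb E\|\bar v\|\le N\log L+n\eta .$$

Put $\chi=P^t_{\hat\theta}v-v$, and decompose

$$\frac1M\sum_jv(Y_t^j)=\bar v+\frac1M\sum_jq^j\chi+\frac1M\sum_j\big[\chi(X_\tau^j)-q^j\chi\big]+\frac1M\sum_j\big[v(Y^j_t)-P^t_{\hat\theta}v(X_\tau^j)\big].$$

By (5), $\|q^j\chi\|\le\varphi_0t\sqrt{2\sigma(q^j,\hat\theta)}$. By (19), the second term thus has mean norm at most $\varphi_0t\sqrt{2\omega}$. The last two terms are averages of martingale differences. Their mean norms are at most $2\varphi_0/\sqrt M$ and $\varphi_0/\sqrt M$. ∎

**4.5. COROLLARY.** — *Let the model and the observed picture be arbitrary, and let $\epsilon>0$ and $T\ge1$. With the single site scan, a suitable ball $\Theta$ and suitable $n$ and $M$,*

$$\mathbb E\Big\|\frac1M\sum_j\alpha(Y^j_t)-\alpha_0\Big\|\le\epsilon\qquad\text{for all }t\le T .$$

*The number of arithmetic operations, exponentials and evaluations of $\alpha$ is polynomial in $N,L,\nu,\mu,T$ and $1/\epsilon$.*

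*Proof.* — Put $A=N\log L+1$. Take $R=3A/\epsilon$, $\beta=1+2R\mu$ and an integer $n\ge18AN^2\mu^2T^2/\epsilon^2$. Then take $M\ge81N^2\mu^2/\epsilon^2$ large enough that $\eta\le1/n$. Since $b$ is logarithmic in $M$, a polynomial value of $M$ suffices. Each of the three terms in 4.3 (ii) is at most $\epsilon/3$. The cost of a step was bounded in 2.4. ∎

For the lattice models of image processing, one chain suffices to approach the true maximum per site.

**4.6. COROLLARY.** — *Suppose that $D\subset\mathbb Z^d$ and that the interactions have range at most $r$ in the supremum norm. Use the sparse scan and $M=1$. For every integer $m>r$,*

$$\frac{\mathbb EF(\hat\theta)-F_*}N\le\frac{dr}m(\beta+\log L)+\frac{e^{\beta m^d}}p\Big(\frac{\log L}n+\frac\eta N\Big).$$

*Thus, for fixed $d,r,L,\nu,\mu,R,\beta$, the left side tends to $0$ as $n$ and $N$ tend to infinity in any manner, even if $\Theta$ contains phase transitions.*

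*Proof.* — Let $W$ be the set of sites having a coordinate in a translate of $\{1,\dots,r\}+m\mathbb Z$. Averaging over translates, we may assume $|W|\le drN/m$.

Each single site conditional probability is at least $e^{-\beta}/L$. The marginal on $W$ therefore contributes at most $|W|(\beta+\log L)$ to $\mathcal K(q\mid\pi_u)$.

Given $x_W$, the law $\pi_u$ is a product over boxes of at most $m^d$ sites. In each factor, the ratio of two probabilities is at most $e^{\beta m^d}$. Lemma 3.2 and the inequality $\sigma_B\ge\sigma_{B\setminus W}$ give

$$\mathcal K(q\mid\pi_u)\le|W|(\beta+\log L)+p^{-1}e^{\beta m^d}\sigma(q,u).$$

Conclude by the first inequality in (6) and Theorem 4.3 (i). For the last assertion, note that $\eta/N\to0$. ∎

## 5. CONVERGENCE AT THE SPEED OF THE SAMPLER

**5.1. THEOREM.** — *Suppose that $\kappa(u)\ge\kappa>0$ on $\Theta$. Run the algorithm with $M\ge1$ chains, let $n\ge2/\kappa$, and put $\bar\theta=n^{-1}\sum_{i=n}^{2n-1}\theta_i$. Then*

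$$\mathbb EF(\bar\theta)-F_*\le e^{-\kappa n/2}N\log L+\frac{2500\,k\beta^2b}{\kappa^2M}.\tag{20}$$

*The same bound holds for $M^{-1}\mathcal K\big(\operatorname{law}(X_n^1,\dots,X^M_n)\mid\pi_*^{\otimes M}\big)$.*

5.2. *Proof.* — By Lemma 3.2 (i), the replicated field satisfies the assumption with the same $\kappa$. It is therefore enough to treat one chain, and then to divide by $M$.

Put $Q_i=\sigma_i+I_i+\gamma_i$. The assumption gives $\kappa(K_i+I_i+\gamma_i)\le Q_i$. Adding $\kappa/2$ times (14) to (13), we get

$$\Delta_{i+1}+\tfrac\kappa2r_i\le(1-\tfrac\kappa2)\Delta_i-\tfrac12Q_i+(1-\tfrac\kappa2)e_i+2b .$$

With $a=\kappa/8$, inequality (17) gives

$$e_i\le\tfrac18(Q_i+\sigma_{i-1})+608k\beta^2b/\kappa .$$

Set $\tilde\Delta_i=\Delta_i+\sigma_{i-1}/4$ and $\zeta=610k\beta^2b/\kappa$. As $Q_i\ge\sigma_i$ and $1-\kappa/2\ge1/2$, it follows that

$$\tilde\Delta_{i+1}+\tfrac\kappa2r_i\le(1-\tfrac\kappa2)\tilde\Delta_i+\zeta .\tag{21}$$

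Hence $\tilde\Delta_n\le e^{-\kappa n/2}\Delta_0+2\zeta/\kappa$. By (12), this proves the last assertion.

Summing (21) from $n$ to $2n-1$ gives

$$\frac1n\sum_{i=n}^{2n-1}r_i\le\frac2{\kappa n}\tilde\Delta_n+\frac{2\zeta}\kappa\le e^{-\kappa n/2}\Delta_0+\frac{4\zeta}\kappa .$$

The convexity of $F$ yields (20). ∎

### 5.3. Remarks on the hypothesis

The number of steps depends neither on $\nu$ nor on the conditioning of $F$. The total work also includes the $M$ chains and the maximizations of (7).

For the sparse scan, $\kappa$ is bounded below independently of $N$ whenever block factorization of entropy holds uniformly on $\Theta$. See [6, 3] for sufficient conditions in terms of spatial mixing or spectral independence. In that case, with $d_0,L,\nu,\mu,R,\beta$ fixed, one chain and $O(\log N)$ pseudo-likelihood fits bring the total log-likelihood within $O(\log N)$ of its maximum, in expectation.

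## 6. MIXING AT THE ESTIMATOR ONLY

### 6.1. Goals

A metastable solution can be far from $\theta_*$ even when $\pi_*$ is trivial to simulate. Take $E=\{-1,1\}$, $N\ge4$ and $\alpha=N(m-m^3)$, where $m$ is the mean spin. Let $x_0$ be the constant picture $+1$. Then $\alpha_0=0$ and $\alpha$ is odd, so $\theta_*=0$ and $\pi_*$ is uniform. But reversing one spin of $x_0$ increases $\alpha$ by more than 1. With the single site scan, $\mathcal D(u,\delta_{x_0})\le e^{-u}$ for every $u>0$ in $\Theta$.

The entropy balance provides a way of rejecting such a solution. A sampler with a wrong parameter, started from the *right* law, cannot preserve the moment condition, however slowly it mixes. Below, $\lambda_*$ is the spectral gap of $P_{\theta_*}$ and $\operatorname{Var}_*$ is the variance under $\pi_*$.

**6.2. LEMMA.** — *For all $u\in\Theta$ and $t\ge1$,*

$$g(u,\pi_*P_u^tv)\ge\frac{\lambda_*}{9\beta^2}\operatorname{Var}_*\langle u-\theta_*,\alpha\rangle .$$

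*Proof.* — Let $q=\pi_*P^t_u$. By (5), $\mathcal K(q\mid\pi_u)\le\mathcal K(\pi_*\mid\pi_u)-\sigma(\pi_*,u)$. Apply (2) to both sides. The optimality of $\theta_*$ gives $\langle u-\theta_*,\pi_*v\rangle\le0$, so that

$$\sigma(\pi_*,u)\le\langle\theta_*-u,qv\rangle\le g(u,qv).$$

Let $f=\langle u-\theta_*,\alpha\rangle$. As the scan is free, conditional variances of $f$ and conditional relative entropies add up over the sites of $B$. By the Poincaré inequality and (11),

$$\lambda_*\operatorname{Var}_*f\le p\sum_s\pi_*\big[\operatorname{Var}_*(f\mid\bar x_s)\big]\le9\beta^2p\sum_s\pi_*\big[\mathcal K(\pi^s_{\theta_*}\mid\pi_u^s)\big]=9\beta^2\sigma(\pi_*,u).\qquad∎$$

**6.3. THEOREM.** — *Fix $\nu$. Given $\epsilon\in(0,1)$ and $\lambda\in(0,\lambda_*]$, a randomized algorithm returns $\hat\theta\in\Theta$ such that, with probability at least $1-\epsilon$,*

$$\operatorname{Var}_*\langle\hat\theta-\theta_*,\alpha\rangle\le\epsilon .$$

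*Its number of Gibbs steps is polynomial in $N,\log L,R\mu,1/\lambda$ and $1/\epsilon$. Nothing is assumed about the sampler at parameters other than $\theta_*$.*

If the Fisher information at $\theta_*$ has least eigenvalue $b_*>0$, the conclusion implies $\|\hat\theta-\theta_*\|^2\le\epsilon/b_*$.

6.4. *Proof.* — Take $\beta=1+2R\mu$ and put

$$a=\frac{\lambda\epsilon}{9\beta^2(1+20R\varphi_0)},\qquad t=\Big\lceil\frac{N(\beta+\log L)+\log(1/a)}\lambda\Big\rceil,$$

$$\delta'=\frac a{tN\mu},\qquad m=\Big\lceil\frac{|\Theta_{\delta'}|^2}{a^2\epsilon}\Big\rceil .$$

For each pair $(u',u)\in\Theta_{\delta'}^2$, run $m$ independent samplers from $x_0$, first for $t$ steps at $u'$ and then for $t$ steps at $u$. Let $\hat v(u',u)$ be the final empirical mean of $v$. Return a point $\hat\theta\in\Theta_{\delta'}$ minimizing the score

$$u\mapsto\max_{u'}g\big(u,\hat v(u',u)\big).$$

This takes $2tm|\Theta_{\delta'}|^2$ steps, which is polynomial for fixed $\nu$.

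By Chebyshev's inequality, with probability at least $1-\epsilon$ every $\hat v(u',u)$ is within $\varphi_0a$ of its expectation. We work on this event.

The kernel $P_{\theta_*}$ is an average of orthogonal projections, so its spectrum is nonnegative. Since $\pi_*(x)\ge e^{-N\beta}L^{-N}$,

$$\|P^t_{\theta_*}(x,\cdot)-\pi_*\|\le\pi_*(x)^{-1/2}e^{-\lambda t}\le a .$$

Let $\tilde\theta\in\Theta_{\delta'}$ be within $\delta'$ of $\theta_*$. The one step kernels at these two points differ by at most $N\mu\delta'=a/t$ in total variation. Thus $t$ steps at $\tilde\theta$ bring any law within $2a$ of $\pi_*$. Consequently, for all $u'$ and $u$,

$$\|\hat v(u',\tilde\theta)-\pi_*v\|\le5\varphi_0a,\qquad\|\hat v(\tilde\theta,u)-\pi_*P_u^tv\|\le5\varphi_0a .$$

The function $g(u,\cdot)$ is $2R$-Lipschitz, and $g(\tilde\theta,\pi_*v)\le\delta'\varphi_0\le a$. By the first inequality, the score of $\tilde\theta$ is at most $a(1+10R\varphi_0)$. The same is then true of $\hat\theta$. By the second inequality,

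$$g(\hat\theta,\pi_*P^t_{\hat\theta}v)\le a(1+20R\varphi_0).$$

Lemma 6.2 ends the proof. ∎

## 7. ANNEALING

Like the stochastic gradient algorithm, (9) can be run at the same time as an annealing. Let $\mathcal M(u)$ be the set of minimizers of $\langle u,\alpha\rangle$. The annealing chain visits the sites in a deterministic order which covers $D$ in every window of some fixed length. At step $n$ it renews one site according to the energy $\langle u_n,\alpha\rangle/T_n$, where $T_n=A\mu N/\log n$.

We use Theorem 5.2 of [21]. Suppose that $\|u_{n+1}-u_n\|=O(1/n)$ and that $\|u_n-u\|=O(n^{-c})$ for some $c>0$. Suppose also that $A>\|u\|$ and that $\alpha$ is constant on $\mathcal M(u)$. Then the law of the chain tends to the uniform law on $\mathcal M(u)$.

**7.1. COROLLARY.** — *Suppose that $\theta_*$ is the only minimizer of $F$ on $\Theta$, and that $\alpha$ is constant on $\mathcal M(\theta_*)$. Let $A>R$. For every sufficiently large fixed $M$, the annealing driven by $u_n=n^{-1}\sum_{i<n}\theta_i$, with independent randomness, converges in law to the uniform law on $\mathcal M(\theta_*)$.*

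7.2. *Proof.* — The $M$ pictures form a finite, homogeneous, irreducible Markov chain, of which $\theta_n$ is a function. By the law of the iterated logarithm, there is a deterministic $u$ such that $\|u_n-u\|=O(n^{-1/3})$ almost surely. Also $\|u_{n+1}-u_n\|\le2R/(n+1)$.

Theorem 5.1 applies with $\kappa=pe^{-N\beta}$. Letting $n\to\infty$ in (20) gives $F(u)-F_*\le2500k\beta^2b/(\kappa^2M)$. Hence $u\to\theta_*$ as $M\to\infty$.

Since $\alpha$ is constant on $\mathcal M(\theta_*)$, we have $\mathcal M(u)=\mathcal M(\theta_*)$ for $u$ near $\theta_*$. Apply the quoted theorem conditionally on the estimation run, and conclude by dominated convergence. ∎

## 8. SOME REMARKS ON THE ESTIMATION ALGORITHM

The vector $\alpha_0$ may be any point of the convex hull of $\alpha(\Omega)$, for instance a mean over several pictures, and $X_0$ may be any fixed configuration. The only change is that $\Delta_0=F_*+h(v(X_0))$. Theorems 4.1, 4.3 (i) and 5.1 then hold with $N\log L+R\varphi_0$ in place of $N\log L$.

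The example of 6.1 shows that passing the test of Corollary 4.5 does not certify that the maximum has been found. For that one needs information such as a lower bound on $\kappa(\hat\theta)$. The degree of the polynomial in Theorem 6.3 grows linearly with $\nu$, so that theorem concerns models with few parameters.

We have not optimized the constants or tested the algorithms numerically. Partially observed fields, whose log-likelihood is not concave, are not covered.

## REFERENCES

[1] Y. ATCHADÉ, G. FORT and E. MOULINES, On perturbed proximal gradient algorithms, *J. Mach. Learn. Res.*, vol. 18, 2017.

[2] J. BESAG, Statistical analysis of non-lattice data, *The Statistician*, vol. 24, 1975, p. 179-195.

[3] A. BLANCA, P. CAPUTO, Z. CHEN, D. PARISI, D. ŠTEFANKOVIČ and E. VIGODA, On mixing of Markov chains: coupling, spectral independence, and entropy factorization, *Electron. J. Probab.*, vol. 27, 2022.

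[4] A. BORISENKO, M. BYSHKIN and A. LOMI, *A simple algorithm for scalable Monte Carlo inference*, arXiv:1901.00533.

[5] G. BRESLER, D. GAMARNIK and D. SHAH, Hardness of parameter estimation in graphical models, *NeurIPS*, 2014.

[6] P. CAPUTO and D. PARISI, Block factorization of the relative entropy via spatial mixing, *Comm. Math. Phys.*, vol. 388, 2021.

[7] P. CAPUTO and A. SINCLAIR, Nonlinear dynamics for the Ising model, *STOC*, 2024.

[8] F. CHEN, Z. REN and S. WANG, *Uniform-in-time propagation of chaos for mean field Langevin dynamics*, arXiv:2212.03050.

[9] L. CHIZAT, Mean-field Langevin dynamics: exponential convergence and annealing, *Trans. Mach. Learn. Res.*, 2022.

[10] C. DOMINGO-ENRICH, A. BIETTI, M. GABRIÉ, J. BRUNA and E. VANDEN-EIJNDEN, *Dual training of energy-based models with overparametrized shallow neural networks*, arXiv:2107.05134.

[11] J. DOMKE, Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets, *NeurIPS*, 2015.

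[12] S. EBERLE, B. NIETHAMMER and A. SCHLICHTING, Gradient flow formulation and longtime behaviour of a constrained Fokker–Planck equation, *Nonlinear Anal.*, vol. 158, 2017.

[13] R. HOLLEY, Free energy in a Markovian model of a lattice spin system, *Comm. Math. Phys.*, vol. 23, 1971.

[14] M. JAGGI, Revisiting Frank–Wolfe: projection-free sparse convex optimization, *ICML*, 2013.

[15] E. LEMPEREUR, N. CUVELLE-MAGAR, F. COEURDOUX, S. MALLAT and E. VANDEN-EIJNDEN, *MGD: moment guided diffusion for maximum entropy generation*, arXiv:2602.17211.

[16] K. LIU, S. MOHANTY, P. RAGHAVENDRA, A. RAJARAMAN and D. X. WU, *Locally stationary distributions: a framework for analyzing slow-mixing Markov chains*, arXiv:2405.20849.

[17] A. MONTANARI, Computational implications of reducing data to sufficient statistics, *Electron. J. Stat.*, vol. 9, 2015.

[18] A. NITANDA, D. WU and T. SUZUKI, Convex analysis of the mean field Langevin dynamics, *AISTATS*, 2022.

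[19] T. SAGAWA and M. UEDA, Generalized Jarzynski equality under nonequilibrium feedback control, *Phys. Rev. Lett.*, vol. 104, 2010.

[20] T. TIELEMAN, Training restricted Boltzmann machines using approximations to the likelihood gradient, *ICML*, 2008.

[21] L. YOUNES, Estimation and annealing for Gibbsian fields, *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 24, 1988, p. 269-294.

[22] L. YOUNES, On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates, *Stochastics Stochastics Rep.*, vol. 65, 1999.
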